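# A Short Convergence Proof for Total Variation Image Restoration with the Discrepancy Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—The primal-dual algorithm of Wen and Chan for total variation (TV) restoration resets the regularization parameter in every iteration by the discrepancy principle. Their main theorem assumes a Lagrange multiplier and an associated saddle point. It states that the image, the dual variable and the parameter converge when the step sizes satisfy $st\le 1/16$. We give a short, self-contained proof under the same hypothesis, valid for $st<1/8$. If there are several solutions, the limit is one of them. The simplification comes from one identity between two residuals. This identity removes the varying parameter from a known distance estimate, which we reprove. It also expresses the parameter, unless it is always zero, as an explicit continuous function of the iterates. The proof needs neither an analysis of the nonlinear discrepancy equation nor a projection onto the feasible set.**

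***Index Terms*—Convergence, discrepancy principle, Lagrange multiplier, primal-dual method, total variation (TV).**

## I. Introduction

In image restoration one observes $g=Hf_{\rm clean}+n$, where $H$ is a known blurring matrix and $n$ is noise. Since $H$ is usually ill-conditioned, the recovery of $f_{\rm clean}$ has to be regularized. The TV model [2] reads

$$\min_f\ \Phi(f;\lambda)\equiv \mathrm{TV}(f)+\frac{\lambda}{2}\|Hf-g\|^2. \tag{1}$$

The discrepancy principle [3] ties $\lambda$ to a bound $c\ge0$ on the noise. It takes for $\lambda$ a Lagrange multiplier of

$$\min_{f\in D}\mathrm{TV}(f),\qquad D=\{f:\|Hf-g\|\le c\}. \tag{2}$$

Wen and Chan [1] compute the image and the multiplier in one loop. Each iteration has two dual steps of size $s$ and one primal step of size $t$, and $\lambda$ is reset so that the new image lies in $D$. Theorem 1 of [1] asserts convergence of all three variables for $st\le1/16$. Its proof rests on four lemmas and leaves two points open. A distance inequality proved for saddle points is applied to a cluster point before that point is known to be a saddle point. Also, the parameters are said to converge without a continuity argument.

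Iterations of this shape are related to the extragradient method [4] and to the predictor-corrector methods of Chen and Teboulle [5] and Tseng [6]. The primal step of [1] is the projection onto $D$; see [7] for this classical formula. With this identification, and with the primal and dual roles exchanged, the algorithm is a case of the primal-dual fixed point method of Chen, Huang and Zhang [8]. The shortest analysis of that method known to us is due to Kudria, Luo and Luo [9]. Both analyses give convergence of the image and the dual variable for $st<1/8$, but neither treats the parameter. Teuber, Steidl and Chan [10] prove convergence of the parameter for related algorithms under an I-divergence constraint.

In this paper we prove the whole theorem directly from the update equations. Everything that concerns the parameter follows from the one-line identity (7). Comparing an iterate with a solution in (7) eliminates the parameter. Comparing it with a strictly feasible image gives a formula for the parameter. What remains is to add three inequalities and pass to a limit.

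Several ingredients come from earlier work. The sign in (7) is the monotonicity of the normal cone of $D$. Testing against a strictly feasible point is a classical way to bound multipliers; see [11]. The distance estimate in Lemma 3 is a case of [8, Lemma 3.2]. We prove it by the extragradient calculation, with the same test points as in [1], [8], [9], and we finish with the usual Fejér argument [12]. Our contribution is to use (7) as an equality, which replaces both the reduction to the general theory and the separate study of the parameter.

Section II sets up the model and derives the identity. Section III recalls the algorithm and proves the theorem, with one calculation deferred to the Appendix. Section IV compares the proofs and adds three remarks that the proof does not use. Section V concludes.

## II. The Model and a Residual Identity

### A. Notations

Let $X=\mathbb R^{n_1\times n_2}$ and $Y=X\times X$, with Euclidean inner products and norms. Let $\nabla:X\to Y$ be the forward difference gradient, with periodic or Neumann boundary conditions, and let $\mathrm{div}=-\nabla^T$. Each pixel enters at most four differences and $(a-b)^2\le2a^2+2b^2$, so

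$$\|\nabla f\|^2\le 8\|f\|^2. \tag{3}$$

With $A=\{p\in Y:|p_{i,j}|\le1\text{ for all }i,j\}$, the total variation is

$$\mathrm{TV}(f)=\max_{p\in A}\,\langle f,\mathrm{div}\,p\rangle. \tag{4}$$

The projection $\mathcal P_A$ onto the closed convex set $A$ is continuous, and $p=\mathcal P_A(y)$ holds exactly when

$$p\in A\quad\text{and}\quad\langle p-y,\;p-v\rangle\le0\quad\text{for all }v\in A. \tag{5}$$

We write $e(f)=Hf-g$ for the residual of $f$.

### B. The Residual Identity

Call a pair $(f,\lambda)$ *admissible* if it satisfies the feasibility and complementarity conditions of (2):

$$\lambda\ge0,\qquad \|e(f)\|\le c,\qquad \lambda\|e(f)\|^2=\lambda c^2. \tag{6}$$

A limit of admissible pairs is admissible, and $(w,0)$ is admissible for every $w\in D$.

Let $(f,\lambda)$ and $(w,\mu)$ be admissible. Since $H(f-w)=e(f)-e(w)$,

$$\langle \lambda H^Te(f)-\mu H^Te(w),\,f-w\rangle=\lambda\|e(f)\|^2+\mu\|e(w)\|^2-(\lambda+\mu)\langle e(f),e(w)\rangle .$$

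By (6), the first two terms on the right add up to $(\lambda+\mu)c^2$, and $\langle e(f),e(w)\rangle\le c^2$. We record the result.

**Lemma 1.** *Any two admissible pairs $(f,\lambda)$ and $(w,\mu)$ satisfy*

$$\langle \lambda H^Te(f)-\mu H^Te(w),\,f-w\rangle=(\lambda+\mu)\big(c^2-\langle e(f),e(w)\rangle\big)\ \ge\ 0. \tag{7}$$

### C. Saddle Points

By (4), $\Phi(f;\lambda)$ is the maximum over $p\in A$ of

$$\mathcal J(f,p;\lambda)=\langle f,\mathrm{div}\,p\rangle+\frac\lambda2\|e(f)\|^2 .$$

For $\lambda\ge0$ this function is convex and differentiable in $f$, and affine in $p$. So $(f^*,p^*)$ is a saddle point of $\mathcal J(\cdot,\cdot;\lambda^*)$ on $X\times A$ if and only if

$$\mathrm{div}\,p^*+\lambda^*H^Te(f^*)=0, \tag{8}$$

$$p^*\in A\quad\text{and}\quad\langle\nabla f^*,\,v-p^*\rangle\ge0\quad\text{for all }v\in A. \tag{9}$$

We call $(f^*,p^*,\lambda^*)$ a *solution* if (8) and (9) hold and $(f^*,\lambda^*)$ is admissible. This is the saddle point with its Lagrange multiplier that Theorem 1 of [1] assumes.

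For a solution, (9) says that $\mathrm{TV}(f^*)=\langle f^*,\mathrm{div}\,p^*\rangle$. Take $w\in D$ and apply Lemma 1 to $(f^*,\lambda^*)$ and $(w,0)$. With (8) this gives

$$0\le\langle \mathrm{div}\,p^*,\,w-f^*\rangle\le \mathrm{TV}(w)-\mathrm{TV}(f^*),$$

so $f^*$ minimizes (2). It also minimizes (1) with $\lambda=\lambda^*$, because for every $w\in X$

$$\Phi(f^*;\lambda^*)=\mathcal J(f^*,p^*;\lambda^*)\le\mathcal J(w,p^*;\lambda^*)\le\Phi(w;\lambda^*).$$

Together with (6), this says that $\lambda^*$ is a Lagrange multiplier of (2).

## III. The Adaptive Parameter and Its Convergence

The following is Algorithm 2 of [1], run without a stopping rule. We write $q^k$ for the variable called $\mathbf p^{(k+1/2)}$ there.

---

**Algorithm 1** The Wen–Chan iteration

**Input:** $g$, $H$, $c$, step sizes $s,t>0$, and any $(f^0,p^0)\in X\times Y$. For $k=0,1,2,\dots$:

1. Set $q^k=\mathcal P_A(p^k-s\nabla f^k)$ and $u^k=f^k-t\,\mathrm{div}\,q^k$.
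2. Let $F_k(\lambda)=(\lambda tH^TH+I)^{-1}(\lambda tH^Tg+u^k)$.
3. If $u^k\in D$, set $\lambda_{k+1}=0$. Otherwise take $\lambda_{k+1}>0$ with $\|e(F_k(\lambda_{k+1}))\|=c$.
4. Set $f^{k+1}=F_k(\lambda_{k+1})$.
5. Set $p^{k+1}=\mathcal P_A(p^k-s\nabla f^{k+1})$.

---

In both branches of Step 3 the pair $(f^{k+1},\lambda_{k+1})$ is admissible. Multiplying out Step 4 gives

$$\frac1t(f^{k+1}-f^k)+\mathrm{div}\,q^k+\lambda_{k+1}H^Te(f^{k+1})=0, \tag{10}$$

that is, $u^k-f^{k+1}=t\lambda_{k+1}H^Te(f^{k+1})$.

Although $\lambda_{k+1}$ is defined by a nonlinear equation, it can be read off from the iterates. Suppose that some image $w$ has $\|e(w)\|<c$. Lemma 1 for $(f^{k+1},\lambda_{k+1})$ and $(w,0)$ gives, in both branches,

$$\lambda_{k+1}=\frac{\langle u^k-f^{k+1},\;f^{k+1}-w\rangle}{t\big(c^2-\langle e(f^{k+1}),e(w)\rangle\big)}. \tag{11}$$

The denominator is at least $tc\,(c-\|e(w)\|)>0$.

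If there is no such $w$, then $f^{k+1}$ minimizes $\|e(\cdot)\|^2$, so $H^Te(f^{k+1})=0$. Then $u^k=f^{k+1}\in D$, and $\lambda_{k+1}=0$ for all $k$. In either case we obtain the following.

**Lemma 2.** *The parameters $\lambda_{k+1}$ converge along every subsequence along which $(u^k,f^{k+1})$ converges.*

### A. Convergence Analysis

One more estimate is needed. The Appendix obtains it by adding one inequality for each of the three updates.

**Lemma 3.** *Let $(f^*,p^*,\lambda^*)$ be any solution, and put $E_k=\frac1t\|f^k-f^*\|^2+\frac1s\|p^k-p^*\|^2$. The iterates of Algorithm 1 satisfy*

$$E_{k+1}+\Big(\frac1t-8s\Big)\|f^{k+1}-f^k\|^2+\frac1s\|q^k-p^k\|^2\le E_k. \tag{12}$$

Assume that $st<1/8$ and that a solution exists. By (12) the sequence $(f^k,p^k)$ is bounded, and summing (12) over $k$ shows that

$$f^{k+1}-f^k\to0,\qquad q^k-p^k\to0. \tag{13}$$

Choose a subsequence along which $(f^k,p^k)\to(f^\dagger,p^\dagger)$. Along it, (13) gives $f^{k+1}\to f^\dagger$ and $q^k\to p^\dagger$. So $u^k$ converges too, and $\lambda_{k+1}$ has a limit $\lambda^\dagger$ by Lemma 2. The pair $(f^\dagger,\lambda^\dagger)$ is admissible. Passing to the limit in (10) and in Step 1 yields

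$$\mathrm{div}\,p^\dagger+\lambda^\dagger H^Te(f^\dagger)=0,\qquad p^\dagger=\mathcal P_A(p^\dagger-s\nabla f^\dagger).$$

The first equation is (8), and by (5) the second is (9). Hence $(f^\dagger,p^\dagger,\lambda^\dagger)$ is a solution.

Now apply Lemma 3 to this solution. The corresponding $E_k$ is nonincreasing and tends to zero along a subsequence, so $E_k\to0$. The whole sequence $(f^k,p^k)$ therefore converges to $(f^\dagger,p^\dagger)$. By (13) and Lemma 2, the whole sequence $\lambda_k$ converges to $\lambda^\dagger$. This proves the main result.

**Theorem 1.** *Let $s,t>0$ and $st<1/8$, which includes the range $st\le1/16$. Assume that a solution $(f^*,p^*,\lambda^*)$ exists. Then every sequence $(f^k,p^k,\lambda_k)$ generated by Algorithm 1 converges to a solution $(f^\dagger,p^\dagger,\lambda^\dagger)$. In particular, $f^\dagger$ minimizes (2), $\lambda^\dagger$ is a Lagrange multiplier for the constraint $f\in D$, the pair $(f^\dagger,p^\dagger)$ is a saddle point of $\mathcal J(\cdot,\cdot;\lambda^\dagger)$, and $f^\dagger$ minimizes (1) with $\lambda=\lambda^\dagger$. If the solution is unique, the limit is $(f^*,p^*,\lambda^*)$.*

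The statement in [1] speaks of *the* saddle point and *the* multiplier, and the last sentence covers that reading. When there are several solutions, the limit cannot be prescribed independently of the start. Indeed, by (12), an iteration started at any solution pair $(f^*,p^*)$ stays there.

## IV. Discussion

### A. Comparison with Other Proofs

Table I compares the argument with the original one and with the shortest route we know through the literature. That route uses [9, Lemma 3.1 and the proof of Theorem 3.2] with relaxation parameter one. On the distance estimate alone, the gain over [9] is small. The main saving is that the auxiliary problem on $D\times A$ never appears, and that the identity which removes the parameter also proves its convergence.

TABLE I. WHAT EACH PROOF USES

| Task | Proof in [1] | Route through [9] | This paper |
|---|---|---|---|
| Remove $\lambda_k$ from the estimate | Strong convexity and two cases | Identify Steps 2–4 with the projection onto $D$; pass to a minimax problem on $D\times A$ | Identity (7) |
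| Bound the cross term | A separate lemma | A completed square and a weighted Cauchy–Schwarz inequality | Young's inequality |
| Identify the limit | Pixelwise case analysis, given convergence | Continuity and fixed points of the iteration map; return to $\mathcal J$ | Limit in two equations |
| Show that $\lambda_k$ converges | Unique solvability of the discrepancy equation; continuity not shown | Needs a further argument | Identity (7) |

### B. The Hypotheses

Like [1, Theorem 1], Theorem 1 presupposes that the iterates and a solution exist. Both do exist if $H\mathbf 1=\mathbf 1$, as assumed in [1], and some $w$ has $\|e(w)\|<c$.

For the iterates, let $u^k\notin D$. The map $F_k$ is continuous on $[0,\infty)$, and $F_k(0)=u^k$. Since $F_k(\lambda)$ minimizes $\|f-u^k\|^2+\lambda t\|e(f)\|^2$,

$$\|e(F_k(\lambda))\|^2\le\|e(w)\|^2+\frac{\|w-u^k\|^2}{\lambda t}<c^2$$

for large $\lambda$. The intermediate value theorem gives the root required in Step 3.

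For the solution, note that $\mathrm{TV}(f)+\|Hf\|$ is a norm, so (2) has a minimizer $f^*$. The Kuhn–Tucker theorem [13, Theorems 28.2 and 28.3] says the following. If $x$ minimizes a finite convex function $\varphi$ subject to $G\le0$, where $G$ is convex, differentiable and negative somewhere, then there is $\lambda\ge0$ with $\lambda G(x)=0$ and $-\lambda G'(x)\in\partial\varphi(x)$.

Taking $G=(\|e(\cdot)\|^2-c^2)/2$ gives an admissible pair $(f^*,\lambda^*)$ with $-\lambda^*H^Te(f^*)\in\partial\mathrm{TV}(f^*)$. By (4), TV is the support function of the compact convex set $\mathrm{div}A$. Its subgradients at $f^*$ are therefore the points of that set which attain the maximum in (4) [13, Corollary 23.5.3]. This gives $p^*$ satisfying (8) and (9).

### C. Uniqueness of the Parameter

Suppose that $D$ contains no constant image, which is the case of interest in [1]. Then all solutions have the same $\lambda^*>0$ and the same $Hf^*$.

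To see this, let $(f,p,\lambda)$ and $(f',p',\lambda')$ be solutions, and let $m>0$ be the minimum value in (2). Taking the inner product of (8) with the image gives

$$m=-\lambda\langle e(f),Hf\rangle=-\lambda'\langle e(f'),Hf'\rangle, \tag{14}$$

so $\lambda,\lambda'>0$. By (7), (8) and (9),

$$(\lambda+\lambda')\big(c^2-\langle e(f),e(f')\rangle\big)=\langle p-p',\,\nabla f-\nabla f'\rangle\le0 .$$

Both residuals have norm at most $c$, so $e(f)=e(f')$. Then (14) gives $\lambda=\lambda'$.

In this case, then, the limit of $\lambda_k$ in Theorem 1 does not depend on the start or on the step sizes. The same holds for the limit of $f^k$ if $H$ is injective.

### D. The Step Sizes

The theorems in [8], [9] require a strict inequality on the step sizes. The conclusion of Theorem 1 also holds for $st=1/8$.

Put $d^k=\mathrm{div}(p^{k+1}-q^k)$. By (3), $t\|d^k\|^2\le\frac1s\|p^{k+1}-q^k\|^2$. The right side of (15) in the Appendix equals $2\langle f^{k+1}-f^k,d^k\rangle$, so

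$$E_{k+1}+\frac1t\|f^{k+1}-f^k-td^k\|^2+\frac1s\|q^k-p^k\|^2\le E_k .$$

Thus $E_k$ is nonincreasing, $q^k-p^k\to0$, and

$$u^{k+1}-u^k=(f^{k+1}-f^k-td^k)-t\,\mathrm{div}(q^{k+1}-p^{k+1})\to0 .$$

Lemma 1 for two consecutive iterates, together with (10), gives $\|f^{k+2}-f^{k+1}\|\le\|u^{k+1}-u^k\|$. Hence (13) holds, and the rest of Section III-A applies unchanged.

## V. Conclusion

We have reproved the convergence theorem of Wen and Chan, including the convergence of the regularization parameter, under its original hypothesis that a solution exists. One identity between residuals handles the adaptive parameter, and the classical extragradient calculation does the rest.

## VI. Appendix

### A. Proof of Lemma 3

*Proof:* Write $f,p,q$ for $f^k,p^k,q^k$, and $f^+,p^+$ for $f^{k+1},p^{k+1}$. We claim that

$$\begin{aligned}
\tfrac1t\langle f^+-f,\;f^+-f^*\rangle&\le\langle\nabla f^+,\;q-p^*\rangle,\\
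\tfrac1s\langle p^+-p,\;p^+-p^*\rangle&\le\langle\nabla f^+,\;p^*-p^+\rangle,\\
\tfrac1s\langle q-p,\;q-p^+\rangle&\le\langle\nabla f,\;p^+-q\rangle.
\end{aligned}$$

The second and third lines are (5), applied to Step 5 with $v=p^*$ and to Step 1 with $v=p^+$. For the first, subtract (8) from (10) and take the inner product with $f^+-f^*$. By Lemma 1, the terms containing $\lambda_{k+1}$ and $\lambda^*$ have a nonnegative sum. The left side is therefore at most $\langle\nabla f^+-\nabla f^*,\,q-p^*\rangle$, and $\langle\nabla f^*,q-p^*\rangle\ge0$ by (9).

Add the three lines and multiply by two. On the left, use $2\langle x-y,x-z\rangle=\|x-y\|^2+\|x-z\|^2-\|y-z\|^2$. The two terms $\|p^+-p\|^2$ cancel, leaving

$$E_{k+1}-E_k+\tfrac1t\|f^+-f\|^2+\tfrac1s\|q-p\|^2+\tfrac1s\|q-p^+\|^2\le2\langle\nabla(f^+-f),\,q-p^+\rangle. \tag{15}$$

By Young's inequality and (3), the right side is at most $8s\|f^+-f\|^2+\frac1s\|q-p^+\|^2$. This gives (12). ■
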